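# Prices Can Beat Commands: Logarithmic-Regret Incentive Design When Only the Agents Know the Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** A planner who does not know the system dynamics cannot even compute the behavior it wants to induce. This paper shows that affine incentives can still find the social optimum at logarithmic cost, provided the agents know the dynamics and play a Nash equilibrium of each season's game. We first treat linear–quadratic games with a unique equilibrium and bounded initial states. Our algorithm knows neither the dynamics nor the preferences, observes noisy trajectories, and has cumulative social-cost regret $O(\log H)$ over $H$ seasons. This order is optimal. Direct control can be much worse. With more inputs than states, Gaussian noise and a fixed nontrivial initial state, any planner who dictates the actions has regret of order at least $\sqrt H$ infinitely often, for almost every input matrix. The method is to charge the agents the linearized social cost and look for the prices at which they do not react to this charge. It also applies to nonlinear games. For a fixed initial state, it gives $O(\log H)$ regret without a parametric model, if the response is smooth on a known price region that implements a unique nondegenerate optimum. For smooth strongly monotone games with strongly convex social cost, it bounds the expected regret by a constant times the expected squared error of any continuous online predictor.

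## I. Introduction

Regulators often know less about a system than the agents who operate it. An environmental authority can measure pollution and abatement effort, but the emitters know how much each unit of effort achieves. *Adaptive incentive design* handles private information by revising payments in response to observed behavior [2], [3].

Zhang, Li, Vasileiou, Xie and Zhang [1] developed this approach for linear–quadratic (LQ) dynamic games with unknown preferences and known dynamics. For an $n$-dimensional state, they obtain cumulative regret $O(H^{2n/(2n+1)}\log\log H)$. The dynamics enter their target, their estimator and their incentive formula. They leave closed-loop equilibria and nonlinear dynamics open.

With unknown dynamics, the problem appears to contain adaptive optimal control, where regret of order $\sqrt H$ is generally unavoidable [7]–[9]. The planner even seems worse off than a controller, because it acts only through agents whose objectives it does not know.

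We show that the planner can be better off. A controller learns the slope of the dynamics by moving away from the optimum, which is costly. A planner can instead add the linearized social cost to every agent's bill. At the social optimum this surcharge has zero derivative along every feasible direction, so the agents ignore it. Elsewhere they react in proportion to the social-cost gradient. The surcharge can therefore keep a constant size forever, while its cost is only quadratic in the planner's error.

The contributions are as follows. Throughout, the agents know the game and optimize within each season.

1. For LQ games with a unique equilibrium and bounded initial states, we obtain $O(\log H)$ regret with unknown dynamics and preferences (Thm. 1). No controllability, monotonicity or excitation condition is needed. Open-loop play uses the incentive class of [1]. Feedback play is covered if payments may depend on the joint action.
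2. Under Gaussian noise, the order $\log H$ is optimal. Moreover, direct control cannot achieve $o(\sqrt H)$ regret for almost any nontrivial system with more inputs than states (Thm. 2).
3. For nonlinear games with a fixed initial state, a smooth response and a unique nondegenerate optimum, we obtain $O(\log H)$ regret without a parametric model (Thm. 3). For varying initial states, under smoothness, monotonicity and convexity conditions, we reduce incentive design to online prediction (Thm. 4).

### A. Related Work

**Incentive Design.** The regret bounds in [1] and [3] concern a target that the planner can compute. The latter is $O(\sqrt H\log H)$ for a squared regret in static games. The social-gradient method [4] and the externality method [5] need derivatives of the social cost with respect to the actions. In a dynamic game, these depend on the dynamics. Zeroth-order incentive updates [6] estimate derivatives by perturbation, and generic noisy zeroth-order optimization has $\sqrt H$ regret even for quadratics [12].

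**Adaptive Control.** Square-root lower bounds arise when the optimal controller does not excite a relevant parameter direction [7]–[9]. Logarithmic regret is possible under identifiability conditions [10], [11]. Theorem 2(a) uses the same obstruction as [7]–[9], and proves an almost-sure version for our episodic model. The logarithmic cost of stochastic root finding goes back to [13]. Our least-squares estimate follows [14].

**Equilibrium Propagation.** The closest idea to our surcharge comes from learning in physical systems. Equilibrium propagation [15] obtains gradients by comparing an energy minimizer with one nudged by the loss, and [16] does so without knowing the energy. We use an affine nudge of nonvanishing size, in games that need not have a potential, and analyze its regret under noise.

**Prices and Experiments.** Weitzman [17] showed that prices can outperform quantity commands when producers know their own costs. Here the social cost function is known, and the advantage lies in learning the dynamics. Wager and Xu [18] improve on bandit rates by spreading small perturbations over a large population, whereas our number of agents is fixed. Foster and Rakhlin [19] reduce contextual bandits to online regression, with regret of order $\sqrt{H\cdot\text{prediction error}}$. The bound in Theorem 4 is linear in the prediction error and has no factor depending on $H$.

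### B. Notations

Norms are Euclidean or operator norms, $\|\cdot\|_F$ is the Frobenius norm, and $\|z\|_S^2=z^\top Sz$. The $l$th unit vector is $\mathbf e_l$, and $\partial$ denotes a Jacobian. We write $\Pi_{\mathcal D}$ for projection onto a closed convex set $\mathcal D$, and $\Pi_r$ for projection onto the ball of radius $r$ about the origin. Positive constants $c,C$ do not depend on $h$ or $H$ and may change between lines.

Sections II and III set up the problem. Sections IV and V state the linear and nonlinear results, and Section VI proves them. Section VII gives an example, and Section VIII concludes. The lemmas are proved in the Appendix.

## II. Preliminaries: Incentivized LQ Dynamic Games

We use the game of [1]. There are $L$ agents, and the state evolves as

$$x(t+1)=Ax(t)+\sum_{i=1}^LB_iu_i(t),\qquad x(0)=\xi, \tag{1}$$

where $x(t)\in\mathbb R^n$ and $u_i(t)\in\mathbb R^m$. Put $B=[B_1,\dots,B_L]$ and $u(t)=(u_1(t),\dots,u_L(t))$.

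Over $t=0,\dots,T-1$, stack the states in $X$, agent $i$'s actions in $\boldsymbol u_i$, and all actions in $U\in\mathbb R^D$, where $D=mLT$. The *trajectory* is $w=(X,U)\in\mathbb R^N$, where $N=nT+D$. Solving (1) gives $X=\bar A\xi+\Gamma U$, so

$$w=\mathcal W(\xi,U)=\begin{bmatrix}\bar A\xi\\0\end{bmatrix}+GU,\qquad G=\begin{bmatrix}\Gamma\\I_D\end{bmatrix}.$$

The matrix $P=[0\ \ I_D]$ extracts the actions, and $PG=I_D$.

The private costs and the social cost are

$$c_i=\sum_{t=0}^{T-1}\Big(\|x(t)-x_i^d\|_{Q_i}^2+\|u_i(t)\|_{R_i}^2\Big),$$

$$\Phi(w)=\sum_{t=0}^{T-1}\Big(\|x(t)-x^{d*}\|_{Q^*}^2+\|u(t)\|_{R^*}^2\Big)=:\|w-w^d\|_W^2.$$

Here $Q_i,Q^*\succeq0$, $R_i\succ0$ and $R^*=\operatorname{diag}(R_1^*,\dots,R_L^*)\succ0$.

Let $\Psi(\xi,U)=\Phi(\mathcal W(\xi,U))$, and let $U^*$ be its minimizer in $U$. With $S=G^\top WG\succ0$ and $w=\mathcal W(\xi,U)$,

$$\Psi(\xi,U)-\Psi(\xi,U^*)=\|U-U^*\|_S^2=\tfrac14\|G^\top\nabla\Phi(w)\|_{S^{-1}}^2. \tag{2}$$

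The planner announces a *price* $\pi=(q,g)\in\mathbb R^d$, where $d=D+N$, and a *reference trajectory* $y\in\mathbb R^N$. We call $q=(q_1,\dots,q_L)\in\mathbb R^D$ the *base price* and $g\in\mathbb R^N$ the *surcharge*. Superscripts $x$ and $i$ denote the state block and agent $i$'s action block. Under open-loop play, agent $i$ pays

$$\gamma_i=(q_i+g^i)^\top(\boldsymbol u_i-y^i)+(g^x)^\top(X-y^x). \tag{3}$$

This is an incentive of the form used in [1]. Under feedback play, the surcharge applies to the whole trajectory:

$$\gamma_i=q_i^\top(\boldsymbol u_i-y^i)+g^\top(w-y). \tag{4}$$

Agent $i$ minimizes $c_i+\gamma_i$. The reference $y$ affects transfers but not behavior.

**Assumption 1.** One of the following holds.

- The agents play an open-loop Nash equilibrium under (3), and the game without incentives has a unique such equilibrium.
- The agents play a feedback Nash equilibrium under (4), and without incentives each stage game in the backward induction [20, Ch. 6] has a unique equilibrium.

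**Lemma 1.** *Under Assumption 1, every price induces a unique equilibrium trajectory. With $s=(\xi,1)$, it has the form*

$$w=Es+K_qq+K_gg,\qquad K_q=GM_q,\quad K_g=GM_gG^\top, \tag{5}$$

*where $M_q,M_g\in\mathbb R^{D\times D}$ are nonsingular.*

## III. Problem Formulation: Incentive Design with Unknown Dynamics

### A. Problem Formulation

The game is repeated over seasons $h=1,2,\dots$, each with three steps.

1. The planner sees $\xi_h$ and announces $(\pi_h,y_h)$, possibly at random.
2. The agents play the equilibrium of that season, which produces $w_h=(X_h,U_h)$.
3. The planner observes $Z_h=w_h+\epsilon_h$.

As in [1], the agents send no reports. Let $\mathcal G_h$ be the history before the planner's random draw in season $h$, including $\xi_h$. Let $\mathcal F_h$ also include that draw, which uses fresh randomness. Thus $\mathcal G_h\subset\mathcal F_h\subset\mathcal G_{h+1}$, and $\epsilon_h$ is $\mathcal G_{h+1}$-measurable.

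**Assumption 2.** Almost surely, $\mathbb E[\epsilon_h\mid\mathcal F_h]=0$, $\mathbb E[\|\epsilon_h\|^2\mid\mathcal F_h]\le\sigma^2$, and $\sup_h\mathbb E[\|\epsilon_h\|^4\mid\mathcal F_h]<\infty$.

**Assumption 3.** The initial states satisfy $\|\xi_h\|\le\bar\xi$ for a constant $\bar\xi$. They may otherwise depend arbitrarily on the past.

Let $r_h=\Psi(\xi_h,U_h)-\min_U\Psi(\xi_h,U)$. The cumulative regret and the cumulative gross transfer are

$$\mathcal R(H)=\sum_{h=1}^Hr_h,\qquad \mathcal B(H)=\sum_{h=1}^H\sum_{i=1}^L|\gamma_{i,h}|.$$

The second quantity bounds the cumulative net budget imbalance.

**Problem 1.** Knowing only $\Phi$ and the dimensions, choose incentives so that $\mathcal R(H)$ grows as slowly as possible and $\mathcal B(H)=o(H)$.

### B. A Test of Social Optimality

By (2), a feasible trajectory $y$ is optimal exactly when $G^\top\nabla\Phi(y)=0$. The planner does not know $G$, but the agents' response evaluates this condition.

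**Proposition 1.** *Let Assumption 1 hold, and let $y=Es+K_qq$ be the response to the price $(q,0)$. Then $y$ is socially optimal if and only if adding the surcharge $\nabla\Phi(y)$ leaves the actions unchanged. Exactly one base price has this property, namely the solution of*

$$PK_gWK_q\,q=PK_gW(w^d-Es). \tag{6}$$

*Proof.* The surcharge changes the actions by $PK_g\nabla\Phi(y)=M_gG^\top\nabla\Phi(y)$, and $M_g$ is nonsingular. Setting this change to zero gives (6). The matrix in (6) equals $M_gSM_q$, which is nonsingular. ∎

The incentives that implement the optimum form an affine family [1, Prop. 1], and the algorithm of [1] aims at its minimum-norm member. Proposition 1 uses a direction inside that family, which can be probed at no social cost.

## IV. Adaptive Incentive Design

Write $K=[K_q,K_g]$, $\Theta=[E,K]$ and $\varphi_h=(s_h,\pi_h)$. Then $Z_h=\Theta\varphi_h+\epsilon_h$, and the regressor $\varphi_h$ is known exactly. We estimate $\Theta$ by recursive least squares, starting from $\hat\Theta_1=0$ and $\Lambda_1=I$:

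$$\Lambda_{h+1}=\Lambda_h+\varphi_h\varphi_h^\top,\qquad \hat\Theta_{h+1}=\hat\Theta_h+(Z_h-\hat\Theta_h\varphi_h)\varphi_h^\top\Lambda_{h+1}^{-1}. \tag{7}$$

**Algorithm 1 (random-sign surcharge).** Set $\rho_1=1$. In season $h$:

1. Form (6) with $s_h$ and the estimate $\hat\Theta_h=[\hat E,\hat K_q,\hat K_g]$. If its matrix is nonsingular, solve for $q$ and put $y=\hat Es_h+\hat K_qq$ and $g=\nabla\Phi(y)$.
2. If step 1 succeeds and $\|(q,g,y)\|\le\rho_h$, the season is *regular*. Announce $\pi_h=(q,\pm g)$ with a fair random sign, and $y_h=y$.
3. Otherwise the season is a *probe*. Draw $\pi_h$ uniformly from $\{\pm\mathbf e_1,\dots,\pm\mathbf e_d\}$, and set $y_h=0$.
4. Update (7). With $\nu_h$ the number of probes so far, set $\rho_{h+1}^4=\max\{\rho_h^4,\ \nu_h/\log(h+2)\}$.

**Theorem 1.** *Under Assumptions 1–3, Algorithm 1 satisfies*

$$\mathbb E\,\mathcal R(H)\le C\log(H+2)\qquad\text{for all }H\ge1.$$

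*Moreover, almost surely,*

$$\mathcal R(H)=O(\log H),\qquad \mathcal B(H)=O\big(\sqrt{H\log H}\big),\qquad \sup_h\|\pi_h\|<\infty.$$

The algorithm needs no bound on the parameters, the noise or the initial states. Its estimate need not converge to $\Theta$.

We compare it with a *command policy*, under which the planner chooses $U_h$ directly and receives the same observation $Z_h$. All policies below may be adaptive and randomized.

**Theorem 2.** *Let $\xi_h\equiv\xi$, and let the noise be i.i.d. $\mathcal N(0,\sigma_0^2I)$ with $\sigma_0>0$.*

*(a) Suppose $mL>n$, and $Q^*(A^t\xi-x^{d*})\ne0$ for some $1\le t\le T-1$. Take any command policy, which may know everything except $B$. For Lebesgue-almost every $B$,*

$$\limsup_{H\to\infty}\mathcal R(H)/\sqrt H>0\quad\text{a.s.}$$

*Moreover, let $B=B_0\Omega(R^*)^{1/2}$, where $B_0$ is known and has rank $n$, and $\Omega$ is a uniformly random orthogonal matrix. Then*

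$$\mathbb P\big(\mathcal R(H)\le\delta\sqrt H\big)\le C\delta^{1/4}\qquad\text{for all }H\ge1,\ \delta>0, \tag{8}$$

*with $C$ independent of the policy and of $\delta$.*

*(b) Suppose Assumption 1 holds with open-loop play, $T\ge2$, and $x_1^d=\tau b$ with $B_1^\top Q_1b\ne0$. Take any policy of affine incentives, which may know everything except $\tau$. For almost every $\tau\in[0,1]$,*

$$\liminf_{H\to\infty}\mathcal R(H)/\log H>0\quad\text{a.s.}$$

The condition on $\xi$ in (a) only excludes the case in which doing nothing is optimal for every $B$.

**Remark 1.** The open-loop case of Assumption 1 says that a certain determinant is nonzero. That determinant is a polynomial in $B$ and is nonzero at $B=0$, so the assumption holds for almost every $B$. Theorems 1 and 2(a) therefore apply to the same systems. On these systems, Algorithm 1 eventually outperforms, along a sequence of horizons, a planner who controls every action and knows everything except $B$.

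**Remark 2.** Prices on the state cannot be dispensed with in general. If all $Q_i=0$ and only actions are priced, then $u_i(t)=-\frac12R_i^{-1}q_i(t)$. Such prices are equivalent to commands, and Theorem 2(a) applies to them.

## V. Nonlinear Dynamic Games

Now replace (1) by unknown dynamics $x(t+1)=f_t(x(t),u(t))$, with trajectory map $\mathcal W(\xi,U)$. Allow general unknown costs $c_i(\xi,U)$ and a general known social cost $\Phi(w)$. Play is open-loop under (3).

We suppress $\xi$ and write $G(U)=\partial\mathcal W(U)$, $F(U)=(\nabla_{\boldsymbol u_i}c_i(U))_{i=1}^L$ and $\Psi=\Phi\circ\mathcal W$. Every equilibrium satisfies

$$F(U)+q+G(U)^\top g=0. \tag{9}$$

### A. Logarithmic Regret without a Parametric Model

**Assumption 4.** The initial state is fixed, and $\mathcal W,c_i,\Phi$ are $C^3$. The planner knows a compact box $\mathcal Q\subset\mathbb R^D$ and a number $\bar g>0$ such that:

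- On a neighborhood of $\mathcal Q\times\{\|g\|\le\bar g\}$, the agents play an equilibrium $U(q,g)$ that is $C^2$ in the price.
- $\Psi$ has a unique minimizer $U^*$, with $\nabla^2\Psi(U^*)\succ0$, and $U^*=U(q^*,0)$ for some $q^*$ in the interior of $\mathcal Q$.

Neither convexity of $\Psi$ nor monotonicity of the game is assumed.

Put $\alpha(y)=\bar g\,(1+\|\nabla\Phi(y)\|^2)^{-1/2}$ and $g(y)=\alpha(y)\nabla\Phi(y)$. For $z=(q,y)$ in $\mathcal Z=\mathcal Q\times\mathbb R^N$, define

$$\mathcal T(z)=\Big(U(q,g(y))-U(q,0),\ \ \mathcal W(U(q,0))-y\Big). \tag{10}$$

The first block is the reaction to the surcharge. The second is the error in the reference trajectory.

**Lemma 2.** *Under Assumption 4, the point $z^*=(q^*,\mathcal W(U^*))$ satisfies $\mathcal T(z^*)=0$, and $J=\partial\mathcal T(z^*)$ is nonsingular.*

The map $\mathcal T$ can be observed without bias. A *$\kappa$-sample evaluation* at $z$ announces $(q,0)$ for $\kappa$ seasons and $(q,g(y))$ for $\kappa$ seasons. From the two average observations $\bar Z^0,\bar Z^1$, it returns $(P(\bar Z^1-\bar Z^0),\ \bar Z^0-y)$. Thus social optimization becomes stochastic root finding.

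Rough estimates of $z^*$ and $J$ come from *surveys* $j=1,2,\dots$, which are run one after another in rarely scheduled seasons. Let $\mathcal Q_j\subset\mathcal Q$ be a finite $1/j$-net, and put $\kappa_j=j^6(|\mathcal Q_j|+2d+2)$. Survey $j$ has two parts.

- Average $\kappa_j$ observations at each price $(q,0)$ with $q\in\mathcal Q_j$. Let $\bar y_j$ be an average with the smallest value of $\Phi$, let $\bar q_j$ be its price, and put $\bar z_j=(\bar q_j,\bar y_j)$.
- Make $\kappa_j$-sample evaluations at $\bar z_j$ and at $\Pi_{\mathcal Z}(\bar z_j+\mathbf e_l/j)$ for $l=1,\dots,d$. Column $l$ of $\bar J_j$ is $j$ times the corresponding forward difference.

Let $\mathcal D_j=\{z\in\mathcal Z:\|z-\bar z_j\|\le j^{-1/2}\}$.

**Algorithm 2.** Choose $z_1\in\mathcal Z$. In epoch $k=1,2,\dots$:

1. Spend one season on the current survey, with reference $0$.
2. Make a $2^k$-sample evaluation $\hat{\mathcal T}_k$ at $z_k=(q_k,y_k)$, with reference $y_k$.
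3. If $j$ is the last completed survey, set $z_{k+1}=\Pi_{\mathcal D_j}(z_k-\bar J_j^\dagger\hat{\mathcal T}_k)$, where $\dagger$ denotes the pseudoinverse. If no survey is complete, set $z_{k+1}=z_k$.

**Theorem 3.** *Under Assumptions 2 and 4, Algorithm 2 satisfies $\mathcal R(H)=O(\log H)$ and $\mathcal B(H)=O(\sqrt{H\log H})$ almost surely.*

This guarantee is asymptotic, and the transient can be very long. The next result is a finite-time bound under stronger assumptions.

### B. Reduction to Online Prediction

**Assumption 5.** The planner knows $\ell\ge1$ such that the following hold for every $\xi_h$.

- The maps $F,\mathcal W,G,\nabla\Phi$ exist and are $\ell$-Lipschitz.
- $\langle F(U)-F(V),U-V\rangle\ge\|U-V\|^2/\ell$ for all $U,V$.
- $\Psi$ has a global minimizer $U^*$, and $\langle\nabla\Psi(V),V-U^*\rangle\ge\|V-U^*\|^2/\ell$ whenever $\|V\|\le\ell$.
- The vectors $F(0),\mathcal W(0),\nabla\Phi(0),U^*$ have norm at most $\ell$.

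The third condition holds if $\Psi$ is $1/\ell$-strongly convex. A *predictor* supplies, in each season, a $\mathcal G_h$-measurable continuous map $\hat w_h$ from prices to $\mathbb R^N$. It need not be the response map of any game.

**Algorithm 3.** Let $\alpha=1/(6\ell^5)$. In season $h$, find $(q^0,q^1,y,V)$ such that, with $g^0=0$ and $g^1=\alpha\nabla\Phi(y)$,

$$\begin{aligned}
q^k&=\Pi_{3\ell^2}\big(q^k+P\hat w_h(q^k,g^k)-V\big),\qquad k=0,1,\\
y&=\Pi_{2\ell^2}\big(\hat w_h(q^0,0)\big),\\
V&=\Pi_{\ell}\big(V+q^1-q^0\big).
\end{aligned} \tag{11}$$

Draw $k\in\{0,1\}$ uniformly, and announce $\pi_h=(q^k,g^k)$ with reference $y$.

The right-hand sides of (11) define a continuous self-map of a product of balls. Brouwer's theorem gives a nonempty compact set of solutions, from which we select measurably. Both prices aim at the same action profile $V$, and their difference estimates $\alpha\nabla\Psi(V)$.

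**Theorem 4.** *Under Assumption 5, for every predictor and every $H$, Algorithm 3 satisfies*

$$\mathbb E\,\mathcal R(H)\le C\ell^{22}\;\mathbb E\sum_{h=1}^H\|\hat w_h(\pi_h)-w_h\|^2,$$

*where $C$ is an absolute constant.*

**Remark 3.** Suppose also that Assumption 2 holds and that the true response map lies in a known finite class $\mathcal M$ of maps continuous in the price. Suppose the observations, and the values of these maps at the prices allowed in (11), have norm at most $\beta$. The square loss is then $1/(8\beta^2)$-exp-concave. Hence exponential weighting has cumulative loss within $8\beta^2\log|\mathcal M|$ of the best member of $\mathcal M$ [21, Sec. 3.3]. Its expected excess loss over the true map equals the expectation on the right of Theorem 4. Therefore $\mathbb E\,\mathcal R(H)\le C\ell^{22}\beta^2\log|\mathcal M|$ for all $H$.

## VI. Proof of Main Results

### A. Proof of Theorem 1

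Call a nonnegative random sequence $Y_H$ *logarithmic* if $\mathbb EY_H\le C\log(H+2)$ for all $H$ and $Y_H=O(\log H)$ almost surely.

We use the following martingale strong law [22, Thms. 2.17 and 2.18]. If $\eta_h$ are martingale differences with finite conditional variances $v_h$, then

$$\sum_{h\le H}\eta_h=o\Big(\sum_{h\le H}v_h\Big)+O(1)\quad\text{a.s.} \tag{12}$$

Define the prediction error and its weight by

$$e_h=(\Theta-\hat\Theta_h)\varphi_h,\qquad a_h=(1+\varphi_h^\top\Lambda_h^{-1}\varphi_h)^{-1}.$$

By construction, with $\nu_0=0$,

$$\|\pi_h\|\le\rho_h,\qquad \|\varphi_h\|\le C\rho_h,\qquad 1\le\rho_h^4\le1+\nu_{h-1}\le h. \tag{13}$$

**Lemma 3.** *The sequence $\sum_{h\le H}a_h\|e_h\|^2$ is logarithmic. At most $C\rho_H^2$ seasons $h\le H$ have $a_h<1/2$.*

*Step 1: Regret is controlled by prediction error.* Consider a regular season. The two possible values of $e_h$ are $e^\pm=b_1\pm b_2$, where

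$$b_1=Es_h+K_qq-y,\qquad b_2=(K_g-\hat K_g)g.$$

Both $b_1$ and $b_2$ have norm at most $\max_\pm\|e^\pm\|$.

The estimated equation (6) says that $P\hat K_gg=0$. Hence $Pb_2=PK_gg=M_gG^\top g$. By (5),

$$w_h-y=b_1\pm GPb_2,\qquad G^\top\nabla\Phi(w_h)=M_g^{-1}Pb_2+2G^\top W(w_h-y).$$

Also $\|w_h\|+\|y\|\le C\rho_h$. It follows from (2) that

$$r_h+\|w_h-y_h\|^2\le C\min\Big\{\rho_h^2,\ \max_\pm\|e^\pm\|^2\Big\}.$$

Put $\chi_h=\min\{\rho_h^2,\|e_h\|^2\}$. Each sign has probability $1/2$, so in every regular season

$$r_h+\|w_h-y_h\|^2\le C\,\mathbb E[\chi_h\mid\mathcal G_h]. \tag{14}$$

In a probe, the left-hand side is at most a constant.

*Step 2: Probes are rare.* Let

$$\delta_h^2=\|(E-\hat E)s_h\|^2+\|K-\hat K\|_F^2.$$

If $\delta_h\le1$, the estimated matrix and right-hand side of (6) differ from the true ones by at most $C\delta_h$. The true matrix is nonsingular, and $s_h$ is bounded. So there are constants $c_0>0$ and $\rho^*$ such that, whenever $\delta_h\le c_0$, step 1 of the algorithm succeeds with $\|(q,g,y)\|\le\rho^*$.

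By the update rule for $\rho_h$, at most $1+(\rho^*)^4\log(H+2)$ probes up to season $H$ have $\rho_h<\rho^*$.

Every other probe has $\delta_h>c_0$. In such a season, the mean of $\|e_h\|^2$ over the $2d$ possible prices is

$$\|(E-\hat E)s_h\|^2+\|K-\hat K\|_F^2/d\ \ge\ c_0^2/d.$$

Moreover, $a_h\ge1/(3+\bar\xi^2)$ for each of these prices. Thus, for some $c_1>0$, the indicator $I_h=\mathbf 1\{a_h\|e_h\|^2\ge c_1\}$ has conditional mean at least $1/(2d)$. Consequently,

$$\nu_H\le1+(\rho^*)^4\log(H+2)+2d\sum_{h\le H}\mathbb E[I_h\mid\mathcal G_h].$$

By Lemma 3, $\sum_{h\le H}I_h$ is logarithmic. The sum of the conditional means has the same expectation. It is also $O(\log H)$ almost surely by (12), since the conditional variance of $I_h$ is at most its conditional mean. Hence $\nu_H$ is logarithmic. The update rule and (13) now give

$$\sup_h\rho_h<\infty\ \text{ a.s.},\qquad \mathbb E\rho_H^4\le C\log(H+2). \tag{15}$$

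In particular, the prices are almost surely bounded.

*Step 3: Summation.* Splitting the seasons according to whether $a_h\ge1/2$, Lemma 3 gives

$$\sum_{h\le H}\chi_h\le2\sum_{h\le H}a_h\|e_h\|^2+C\rho_H^4.$$

This is logarithmic by Lemma 3 and (15). The conditional variance of $\chi_h$ is at most $\rho_h^2\,\mathbb E[\chi_h\mid\mathcal G_h]$. So (12) and (15) show that $\sum_{h\le H}\mathbb E[\chi_h\mid\mathcal G_h]$ is logarithmic too.

By (14) and Step 2, $\sum_{h\le H}(r_h+\|w_h-y_h\|^2)$ is logarithmic. This proves both regret bounds. Finally, $|\gamma_{i,h}|\le2\rho_h\|w_h-y_h\|$, and the Cauchy–Schwarz inequality gives $\mathcal B(H)=O(\sqrt{H\log H})$. ∎

### B. Proof of Theorem 2

Both parts use the following change-of-measure bound.

**Lemma 4.** *Fix a policy and a horizon $H$. For $j=0,\dots,k$, let $\mathbb P_j$ be the law of the history when each observation equals a function $\mu_j$ of the current decision plus independent $\mathcal N(0,\sigma_0^2I)$ noise. Let $\mu_{j,h}$ be the value of $\mu_j$ in season $h$, and put*

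$$\mathcal I_j=\sigma_0^{-2}\sum_{h\le H}\|\mu_{j,h}-\mu_{0,h}\|^2.$$

*If $\mathcal E_1,\dots,\mathcal E_k$ are disjoint events and $\mathcal I_j\le\lambda$ on $\mathcal E_j$, then*

$$\frac1k\sum_{j=1}^k\mathbb P_j(\mathcal E_j)\le\sqrt{\exp(\lambda)/k}.$$

*Part (a).* Rescaling the actions reduces the claim to $R^*=I$. Then $S\succeq I$. Fix $B_0$ of rank $n$, and let $U^0=(u^0(t))_t$ be its optimal control.

Each $u^0(t)$ is orthogonal to $\ker B_0$, since a component in that kernel adds cost without changing the state. Also $U^0\ne0$. Indeed, let $t\le T-1$ be the last index with $Q^*(A^t\xi-x^{d*})\ne0$. At $U=0$, the gradient of $\Psi$ in $u(t-1)$ is $2B_0^\top Q^*(A^t\xi-x^{d*})\ne0$.

Choose $t_0$ with $u^0(t_0)\ne0$, and put $v_1=u^0(t_0)/\|u^0(t_0)\|$. Since $mL>n$, there is a unit vector $v_2\in\ker B_0$. For an integer $k$ chosen below, let $\Omega_j$ be the rotation of the plane spanned by $v_1,v_2$ through the angle

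$$\theta_j=jH^{-1/4}/k,\qquad j=0,\dots,k.$$

Model $j$ has input matrix $B_0\Omega_j$. By rotation invariance of the action cost, its optimal control $U^j$ is given by $u^j(t)=\Omega_j^\top u^0(t)$. Since $v_2^\top u^0(t)=0$ and $B_0v_2=0$,

$$(B_0\Omega_j-B_0)u^j(t)=(1-\cos\theta_j)\,\big(v_1^\top u^0(t)\big)\,B_0v_1.$$

This vector has norm at most $C\theta_j^2$, while $\|B_0\Omega_j-B_0\|\le C\theta_j$. So for any command $U$, the trajectories in models $j$ and $0$ differ by at most $C(\theta_j^2+\theta_j\|U-U^j\|)$.

Let $\mathcal R_j$ be the regret of the command sequence evaluated in model $j$. By (2), $\mathcal R_j\ge\sum_{h\le H}\|U_h-U^j\|^2$. Hence

$$\mathcal I_j\le C(H\theta_j^4+\theta_j^2\mathcal R_j).$$

For $\delta\le1$, this is at most a constant on the event $\mathcal E_j=\{\mathcal R_j\le\delta\sqrt H\}$.

For $i\ne j$, comparing the controls at time $t_0$ gives $\|U^i-U^j\|\ge c_2H^{-1/4}/k$ for a constant $c_2>0$. On $\mathcal E_i\cap\mathcal E_j$ we would therefore have

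$$c_2^2\sqrt H/k^2\le H\|U^i-U^j\|^2\le2\mathcal R_i+2\mathcal R_j\le4\delta\sqrt H.$$

So the events are disjoint for $k=\lfloor c_2/(3\sqrt\delta)\rfloor$. For small $\delta$, Lemma 4 gives

$$\frac1k\sum_{j=1}^k\mathbb P_j(\mathcal E_j)\le C\delta^{1/4}.$$

For any fixed orthogonal $\Omega$, the same bound holds for the models $B_0\Omega_j\Omega$, by a change of action coordinates. If $\Omega$ is uniform, so is each $\Omega_j\Omega$. Averaging over $\Omega$ proves (8) for small $\delta$, and enlarging $C$ covers all $\delta$.

Let $p(B)$ be the probability that $\mathcal R(H)=o(\sqrt H)$ when the input matrix is $B$. By (8) and Fatou's lemma, $\int p(B_0\Omega)\,d\Omega\le C\delta^{1/4}$ for every $\delta>0$, so this integral is zero. Now integrate over $B_0$. Lebesgue measure is invariant under $B_0\mapsto B_0\Omega$, and hence $p=0$ almost everywhere.

*Part (b).* The pseudo-gradient $F$ is affine in $\tau$. The block of its $\tau$-derivative belonging to $u_1(T-2)$ is $-2B_1^\top Q_1b\ne0$. Hence, under any affine incentive, the equilibrium equals its value at $\tau=0$ plus $\tau v$, for a fixed $v\ne0$.

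The optimal trajectory $w^*$ does not depend on $\tau$. Take $\mu_0\equiv w^*$ in Lemma 4. Put $k=\lceil H^{1/4}\rceil$, fix $\omega\in[0,1]$, and let model $j\ge1$ have $\tau=(j-1+\omega)/k$. Let $\mathcal R_j$ be the regret of the incentive sequence in model $j$. By (2), $\mathcal I_j\le C_1\mathcal R_j$ for a constant $C_1$.

Set $\delta=1/(8C_1)$. For $i\ne j$ we have $2\mathcal R_i+2\mathcal R_j\ge H\|v\|_S^2/k^2$. So the events $\{\mathcal R_j\le\delta\log H\}$ are disjoint for large $H$. Apply Lemma 4 with $\lambda=\frac18\log H$ and average over $\omega$. For $\tau$ uniform on $[0,1]$, this gives

$$\mathbb P\big(\mathcal R(H)\le\delta\log H\big)\le H^{-1/16}.$$

The Borel–Cantelli lemma along powers of two, together with monotonicity of $\mathcal R$, gives $\liminf_H\mathcal R(H)/\log H\ge\delta$ almost surely. ∎

### C. Proof of Theorem 3

*Step 1: The surveys are consistent.* The schedule of seasons is deterministic. The noise in each average of survey $j$ thus has second moment at most $\sigma^2/\kappa_j$. By Chebyshev's inequality, the probability that one of these averages has error above $j^{-2}$ is at most $\sigma^2j^{-2}$. Almost surely, this happens for only finitely many $j$.

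Let $\psi(q)=\Psi(U(q,0))-\Psi(U^*)$. By (9), $q=-F(U(q,0))$. So $\psi$ vanishes only at $q^*$, and $\partial_qU(q^*,0)$ is nonsingular. Hence $\nabla^2\psi(q^*)\succ0$, and by compactness

$$c\|q-q^*\|^2\le\psi(q)\le C\|q-q^*\|^2\qquad\text{on }\mathcal Q.$$

Some point of $\mathcal Q_j$ has $\psi\le Cj^{-2}$. Since $\Phi$ is locally Lipschitz, the selected point has $\psi(\bar q_j)=O(j^{-2})$. Therefore $\|\bar z_j-z^*\|=O(1/j)$.

For large $j$, the projections in the survey are inactive. The map $\mathcal T$ is $C^2$, the difference step is $1/j$, and the evaluation errors are $O(j^{-2})$. Thus $\|\bar J_j-J\|=O(1/j)$.

*Step 2: The iteration contracts.* By Step 1, $z^*\in\mathcal D_j$ for large $j$, and the sets $\mathcal D_j$ shrink to $z^*$. Every survey is eventually completed, so $z_k\to z^*$.

Put $\zeta_k=\hat{\mathcal T}_k-\mathcal T(z_k)$. Lemma 2 and nonexpansiveness of projections give, for all large $k$,

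$$\|z_{k+1}-z^*\|\le\tfrac14\|z_k-z^*\|+C\|\zeta_k\|.$$

With $b_k=2^k\|z_k-z^*\|^2$ and $Y_k=2^k\|\zeta_k\|^2$, it follows that

$$b_{k+1}\le\tfrac14b_k+CY_k. \tag{16}$$

*Step 3: Summation.* Given the history before epoch $k$, the mean of $Y_k$ is at most $3\sigma^2$. Suppose first that the conditional fourth moments of the noise have a deterministic bound. Burkholder's inequality [22, Thm. 2.10] then bounds the conditional second moment of $Y_k$ by a constant. So (12) gives $\sum_{k\le\bar k}Y_k=O(\bar k)$ almost surely.

In general, $\zeta_k$ is a fixed linear function of the noise. Apply the same argument to $\epsilon_h\mathbf 1\{\mathbb E[\|\epsilon_h\|^4\mid\mathcal F_h]\le\beta\}$, and let the integer $\beta$ tend to infinity. By Assumption 2, the conclusion holds for the original noise. Now (16) yields $\sum_{k\le\bar k}b_k=O(\bar k)$.

By Lemma 2, for large $k$ both trajectories used in the evaluation at $z_k$ are within $C\|z_k-z^*\|$ of $\mathcal W(U^*)$. So is the reference $y_k$. These seasons contribute at most $Cb_k$ to $\sum_h(r_h+\|w_h-y_h\|^2)$. The survey season contributes at most a constant, since its price lies in a fixed compact set.

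Season $H$ lies in an epoch of index at most $1+\log_2H$. The sum up to $H$ is therefore $O(\log H)$. The transfer bound follows from the Cauchy–Schwarz inequality, as in Theorem 1. ∎

### D. Proof of Theorem 4

Fix a season and a solution of (11). Assumption 5 gives

$$\|G(\cdot)\|\le\ell,\qquad \|\mathcal W(V)\|\le2\ell^2,\qquad \|\nabla\Phi(y)\|\le3\ell^3,\qquad \|g^k\|\le1/(2\ell^2).$$

Hence $F_k(U)=F(U)+G(U)^\top g^k$ is $2\ell$-Lipschitz and $1/(2\ell)$-strongly monotone. In particular, each agent's total cost is convex in its own strategy. The price $(q^k,g^k)$ thus induces a unique equilibrium $U^k$, given by $F_k(U^k)=-q^k$. Put

$$\varepsilon=\max_{k\in\{0,1\}}\|\hat w_h(q^k,g^k)-\mathcal W(U^k)\|.$$

*Step 1: Both prices nearly implement $V$.* Let $\bar q^k=-F_k(V)$, so that $\|\bar q^k\|\le3\ell^2$. Write $\hat U^k=P\hat w_h(q^k,g^k)$. The first projection in (11) gives $\langle\hat U^k-V,\bar q^k-q^k\rangle\le0$. Since $\bar q^k-q^k=F_k(U^k)-F_k(V)$,

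$$\frac{\|U^k-V\|^2}{2\ell}\le\langle U^k-V,\bar q^k-q^k\rangle\le\langle U^k-\hat U^k,\bar q^k-q^k\rangle\le2\ell\varepsilon\|U^k-V\|.$$

Thus $\|U^k-V\|\le4\ell^2\varepsilon$ and $\|\bar q^k-q^k\|\le8\ell^3\varepsilon$. The second projection then gives

$$\|y-\mathcal W(V)\|\le\|\hat w_h(q^0,0)-\mathcal W(V)\|\le5\ell^3\varepsilon.$$

*Step 2: $V$ is nearly optimal.* We have $\bar q^0-\bar q^1=\alpha G(V)^\top\nabla\Phi(y)$. By Step 1,

$$\|q^0-q^1-\alpha\nabla\Psi(V)\|\le16\ell^3\varepsilon+5\alpha\ell^5\varepsilon\le17\ell^3\varepsilon.$$

The last projection in (11) gives $\langle q^0-q^1,V-U^*\rangle\le0$. Therefore

$$\frac\alpha\ell\|V-U^*\|^2\le\alpha\langle\nabla\Psi(V),V-U^*\rangle\le17\ell^3\varepsilon\|V-U^*\|.$$

It follows that $\|V-U^*\|\le102\ell^9\varepsilon$, and so $\|U^k-U^*\|\le106\ell^9\varepsilon$.

*Step 3: Regret.* Let $w^*=\mathcal W(U^*)$. Since $\nabla\Psi(U^*)=0$, for every $U$ we have

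$$\nabla\Psi(U)=G(U)^\top\big(\nabla\Phi(\mathcal W(U))-\nabla\Phi(w^*)\big)+\big(G(U)-G(U^*)\big)^\top\nabla\Phi(w^*).$$

This has norm at most $4\ell^4\|U-U^*\|$. Hence

$$r_h\le2\ell^4\max_k\|U^k-U^*\|^2\le C\ell^{22}\varepsilon^2.$$

Finally, $\varepsilon^2\le2\,\mathbb E[\|\hat w_h(\pi_h)-w_h\|^2\mid\mathcal G_h]$. Taking expectations and summing proves the theorem. ∎

## VII. Example

A small pollution game shows the mechanism in closed form. Two countries choose abatement efforts $u_1,u_2$ at private costs $R_iu_i^2$. The resulting pollution is $x=\xi-b_1u_1-b_2u_2$, and the social cost is $x^2+u_1^2+u_2^2$. The optimum is

$$x^*=\frac{\xi}{1+b_1^2+b_2^2},\qquad u_i^*=b_ix^*.$$

The planner must learn which country abates more effectively. Commanding $u^*$ reveals only the total $b_1u_1^*+b_2u_2^*$. To separate the two coefficients, the planner must displace the efforts by some vector $\Delta$. This costs at least $\|\Delta\|^2$, however accurate its estimate $\hat b$ already is.

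Now tax pollution at rate $\lambda$ and charge $\mu_i$ per unit of effort. Country $i$ chooses $u_i=(\lambda b_i-\mu_i)/(2R_i)$. Raising $\lambda$ by $1$ and $\mu_i$ by $\hat b_i$ changes its effort by

$$\frac{b_i-\hat b_i}{2R_i}.$$

The sensitivity of this experiment to the estimation error stays constant, while its social cost at the optimum is quadratic in that error. The surcharge $\nabla\Phi(w^*)=2x^*(1,b_1,b_2)$ has exactly this form.

## VIII. Concluding Remarks

When the agents know the dynamics, affine incentives give the planner derivative information at almost no social cost. In LQ games with a unique equilibrium and bounded initial states, this yields logarithmic regret even though both dynamics and preferences are unknown. In the setting of Theorem 2(a), direct control cannot achieve $o(\sqrt H)$. Under Assumption 4 or 5, the same optimality test handles nonlinear games.

All upper bounds assume agents who know the dynamics exactly and do not plan across seasons. No separation is claimed when $mL\le n$. Theorem 3 gives no useful bound on the transient, and we give no efficient method for solving (11) in general. A natural next question is how much of the advantage of prices remains when the agents are themselves learning the dynamics.

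## Appendix

***Proof of Lemma 1.*** Under open-loop play, each total cost is strictly convex in the agent's own strategy. The equilibria are therefore the solutions of

$$MU+\eta(\xi)+q+G^\top g=0,$$

where $F(U)=MU+\eta(\xi)$ is the pseudo-gradient and $\eta$ is affine. Assumption 1 makes $M$ nonsingular. So (5) holds with $M_q=M_g=-M^{-1}$.

Under feedback play, backward induction gives costs-to-go that are quadratic in the state, with quadratic coefficients $Y_i(t)\succeq0$ and $Y_i(T)=0$. The stage-$t$ equilibrium conditions form a linear system in $u(t)$ with matrix $2\Delta_t$, where

$$(\Delta_t)_{ij}=\mathbf 1\{i=j\}R_i+B_i^\top Y_i(t+1)B_j.$$

Affine charges do not affect $Y_i(t)$ or $\Delta_t$, and $\Delta_t$ is nonsingular by Assumption 1. The equilibrium is thus $u(t)=\mathcal K_tx(t)+k_t$, where $\mathcal K_t$ is independent of the price and $k_t$ is affine in it.

Put $b=G^\top g$. In the subgame starting at time $t$, the surcharge equals $\sum_{t'\ge t}b(t')^\top u(t')$ plus an affine function of $x(t)$. So the equilibrium depends on $g$ only through $b$. This gives

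$$U=U_0(\xi)+M_qq+M_gb$$

with $U_0$ affine, which is (5).

Suppose $M_gb=0$ for some $b\ne0$. The surcharge $g=(0,b)$ then leaves the trajectory unchanged, and hence leaves every $k_t$ unchanged. Let $t$ be the last time with $b(t)\ne0$. The later costs-to-go are unaffected, so $k_t$ changes by $-\frac12\Delta_t^{-1}b(t)\ne0$. This is a contradiction, so $M_g$ is nonsingular. The same argument applies to $M_q$. ∎

***Proof of Lemma 2.*** Differentiating (9) in $q$ gives

$$\partial_U\big[F(U)+G(U)^\top g\big]\,\partial_qU=-I.$$

So the $U$-Jacobian of (9) is nonsingular at every equilibrium that is played.

Let $w^*=\mathcal W(U^*)$ and $g^*=g(w^*)$. Since $G(U^*)^\top g^*=\alpha(w^*)\nabla\Psi(U^*)=0$, the profile $U^*$ solves (9) at $(q^*,\lambda g^*)$ for every $\lambda\in[0,1]$.

The set of $\lambda\in[0,1]$ with $U(q^*,\lambda g^*)=U^*$ contains $0$ and is closed. It is relatively open by local uniqueness in the implicit function theorem. Hence it is all of $[0,1]$, and $\mathcal T(z^*)=0$.

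Now let $(\dot q,\dot y)\in\ker J$. By (10), the responses with and without the surcharge have the same directional derivative $\dot U$, and $\dot y=G(U^*)\dot U$. Differentiate their two equations (9) and subtract. This shows that $\alpha(y)G(U)^\top\nabla\Phi(y)$ has zero derivative along $(\dot U,\dot y)$.

Because $\dot y=G(U^*)\dot U$ and $\nabla\Psi(U^*)=0$, that derivative equals $\alpha(w^*)\nabla^2\Psi(U^*)\dot U$. Thus $\dot U=0$. It follows that $\dot y=0$ and $\dot q=-\partial F(U^*)\dot U=0$. ∎

***Proof of Lemma 3.*** Put $\tilde\Theta_h=\Theta-\hat\Theta_h$ and $\mathcal V_h=\operatorname{tr}(\tilde\Theta_h\Lambda_h\tilde\Theta_h^\top)$. Using (7) and $\varphi_h^\top\Lambda_{h+1}^{-1}\varphi_h=1-a_h$, we get

$$\mathcal V_{h+1}=\mathcal V_h+\|\epsilon_h\|^2-a_h\|e_h+\epsilon_h\|^2.$$

Summing gives

$$\sum_{h\le H}a_h\|e_h\|^2\le\|\Theta\|_F^2-2\sum_{h\le H}a_he_h^\top\epsilon_h+\sum_{h\le H}(1-a_h)\|\epsilon_h\|^2. \tag{17}$$

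By (13),

$$\sum_{h\le H}(1-a_h)\le-\sum_{h\le H}\log a_h=\log\det\Lambda_{H+1}\le C\log(H+2).$$

Each regressor has a deterministic bound, so all terms in (17) are integrable. Since $a_h$ and $e_h$ are $\mathcal F_h$-measurable, taking expectations proves the expected bound.

For the almost-sure bound, apply (12) twice. The conditional variance of $a_he_h^\top\epsilon_h$ is at most $\sigma^2a_h\|e_h\|^2$, so the first sum on the right of (17) is $o(\sum_{h\le H}a_h\|e_h\|^2)+O(1)$. The terms of the last sum have conditional means and variances that are almost surely $O(1-a_h)$, so that sum is $O(\log H)$. This proves the first claim.

Suppose $k$ seasons $h\le H$ have $a_h<1/2$. Build a second Gram matrix, starting from $I$, using only these seasons. It is dominated by $\Lambda_h$, so each of these seasons more than doubles its determinant. Let $p$ be the dimension of $\varphi_h$, and put $\bar\varphi=\max_{h\le H}\|\varphi_h\|$. The arithmetic–geometric mean inequality gives

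$$2^{k/p}\le1+(k/p)\bar\varphi^2.$$

Since $2^x\ge1+x^2/5$ for $x\ge0$, we obtain $k\le5p\bar\varphi^2\le C\rho_H^2$. ∎

***Proof of Lemma 4.*** The likelihood ratio of $\mathbb P_j$ to $\mathbb P_0$ is $\mathcal L_j=\exp(\mathcal S_j-\mathcal I_j/2)$, where

$$\mathcal S_j=\sigma_0^{-2}\sum_{h\le H}(\mu_{j,h}-\mu_{0,h})^\top(Z_h-\mu_{0,h}).$$

Successive conditioning gives $\mathbb E_0[\mathcal L_j^2\exp(-\mathcal I_j)]=\mathbb E_0\exp(2\mathcal S_j-2\mathcal I_j)=1$. By the Cauchy–Schwarz inequality,

$$\mathbb P_j(\mathcal E_j)^2\le\mathbb E_0\big[\exp(\mathcal I_j)\mathbf 1_{\mathcal E_j}\big]\le\exp(\lambda)\,\mathbb P_0(\mathcal E_j).$$

The events are disjoint, so $\sum_j\mathbb P_j(\mathcal E_j)^2\le\exp(\lambda)$. A second application of the Cauchy–Schwarz inequality proves the lemma. ∎
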